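\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{The exact cost of binning in tests of calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic predictions are usually checked by sorting them into bins and comparing predicted with observed frequencies. Cumulative differences offer an alternative without bins, and are known to avoid a noise floor that afflicts bins of bounded size. Could better bins, or a better way of scoring them, do as well?

We answer this question for arbitrary bins, arbitrary functions of the counts in the bins, and arbitrary predicted probabilities. Let $V$ be the variance of the number of successes under perfect calibration, and suppose that the calibration curve crosses the diagonal a bounded number of times. The cumulative metrics detect a total miscalibration of order $V^{1/2}$, which is optimal. The best metric based on one binning requires order $V^{3/5}$. If every observation may belong to $d$ bins, then the best metric requires order
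\[
V^{1/2+1/(2^{d+3}-6)}.
\]
The upper and lower bounds hold at every sample size, with constants independent of $d$ and of the predictions. Thus every fixed number of binnings loses a power of the sample size, and matching the cumulative metrics takes $\log_2\log V+O(1)$ binnings.
\end{abstract}

\section{Introduction}

A forecaster who announces a 70\% chance on each of 1,000 independent occasions should see about 700 successes, give or take 15. A surplus or deficit of several times 15 is easy to detect. Matters are harder when the announced probabilities vary, since a surplus in one range of probabilities can cancel a deficit in another.

In general we have scores (predicted probabilities) $S_1<\dots<S_n$ and independent Bernoulli responses $R_1,\dots,R_n$ with means $r(S_1),\dots,r(S_n)$. Calibration is perfect when $r(S_k)=S_k$ for all $k$. The empirical calibration errors (ECEs) guard against cancellation by summing $R_k-S_k$ separately over each of several bins. The empirical cumulative calibration errors (ECCEs) examine all partial sums of $R_k-S_k$.

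Arrieta-Ibarra, Gujral, Tannen, Tygert, and Xu~\cite{agttx} compare the two approaches. They prove that the ECCEs tend to zero under perfect calibration and stay away from zero under any fixed alternative. In contrast, the expected ECEs stay away from zero in both cases if the bins shrink and hold boundedly many observations on some range of scores. This comparison is asymptotic, treats two particular statistics, and leaves open what larger bins can achieve. It also concerns expected values rather than power, and a test is free to subtract a known noise floor.

We replace it with a sharp comparison of power at finite sample sizes. We allow any statistic that adds up functions of the counts in intervals of scores, together with any linear function of the responses. The intervals and functions may depend on the scores in any way. The \emph{depth} $d$ bounds the number of intervals containing any one observation, so an ordinary binning has depth 1. Put
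\begin{equation}\label{gamma}
V=\sum_{k=1}^n S_k(1-S_k),\qquad \gamma_d=\frac12+\frac1{2^{d+3}-6}.
\end{equation}
Our main result is Theorem~\ref{main}. Among curves $r$ that cross the diagonal at most $M\ge3$ times, the smallest total miscalibration $\sum_k|r(S_k)-S_k|$ that a statistic of depth $d$ can reliably detect has order exactly $V^{\gamma_d}$. For the ECCEs the order is $V^{1/2}$. When $V$ is proportional to $n$, detecting an average miscalibration $\varepsilon$ therefore takes order $\varepsilon^{-2}$ observations with the ECCEs, $\varepsilon^{-5/2}$ with the best single binning, and $\varepsilon^{-13/6}$ with the best two binnings.

The closest precedent concerns goodness of fit. Mann and Wald~\cite{mw} showed that Pearson's test with the best number of equiprobable cells detects Kolmogorov distances of order $n^{-2/5}$, and Kac, Kiefer, and Wolfowitz~\cite{kkw} contrasted this with the order $n^{-1/2}$ of Kolmogorov's test. This is our exponent for $d=1$, for one statistic and one kind of partition. When cells have bounded expected counts, Khmaladze's theory shows that no single additive statistic detects all contiguous alternatives, whereas partial sums do; see Algeri and Khmaladze~\cite{ak}. That theory contains the idea, used below, of perturbing in a direction that a statistic does not register to first order. Cancellation within a bin is also familiar~\cite{klm}. We know of no earlier polynomial lower bound for arbitrary bins and summands, and of no earlier determination of the dependence on depth.

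For calibration itself, Rossellini et al.~\cite{rsbrw} prove that the range of the cumulative differences estimates its population value at rate $n^{-1/2}$. Our Theorem~\ref{cum} is a routine version of this that accounts for the variance. Lee et al.~\cite{tcal} prove that a debiased ECE is minimax optimal over H\"older classes in the $\ell^2$ distance. No test attains the rate $n^{-1/2}$ over those classes, so their result is compatible with ours. Tests that combine chi-square statistics over logarithmically many dyadic partitions appear in~\cite{ingster,dkn,tcal}; our upper bound follows that approach with a much sparser sequence of partitions. Our lower bounds also cover the debiased ECE and the recent rank-based metric of Chatterjee and Barber~\cite{cb}.

Section~\ref{methods} states and proves the theorems. Section~\ref{results} applies them to familiar metrics and discusses their scope. Section~\ref{conclusion} concludes.

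\section{Methods}\label{methods}

The argument rests on two weaknesses of bins. A wide bin cannot see miscalibration that cancels inside it. Narrow bins see such miscalibration to first order only through one linear functional per statistic, which we can arrange to vanish, and their noise then drowns the second-order effect. Bins of intermediate width escape both problems, but a family of small depth cannot supply them at every scale.

Subsection~\ref{defs} sets the notation. Subsection~\ref{perfect} bounds the noise under perfect calibration from below. Subsection~\ref{imperfect} proves the lower bounds for binned metrics, constructs a binned metric that attains the main one, and treats the cumulative metrics. Subsection~\ref{consequences} combines these results.

\subsection{Definitions}\label{defs}

As in~\cite{agttx}, the scores $0\le S_1<\dots<S_n\le1$ are deterministic. Only the values of $r:[0,1]\to[0,1]$ at the scores matter, so every alternative below may be taken to be continuous. We write $\PP_r$ for the law of the responses and $\PP_0$ for their law under perfect calibration. Set
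\[
\delta_k=r(S_k)-S_k,\qquad v_k=S_k(1-S_k)\le 1/4.
\]
For a set $B$ of indices, $\delta(B)$, $v(B)$, and $X_B$ denote the sums over $B$ of $\delta_k$, $v_k$, and $R_k$. We call $v(B)$ the \emph{mass} of $B$, and assume throughout that the total mass satisfies $V\ge1$. An \emph{interval} of indices is a set of consecutive indices. The total miscalibration and the largest miscalibration over an interval are
\[
A(r)=\sum_{k=1}^n|\delta_k|,\qquad D(r)=\max_I|\delta(I)|.
\]
Thus $A(r)/n$ is the true, unbinned $\ell^1$ calibration error. We say that $r$ has at most $M$ \emph{crossings} if the indices split into at most $M+1$ intervals, on none of which $\delta$ takes both signs. Then $D(r)\le A(r)\le(M+1)D(r)$.

\subsubsection{Binned}

A family $\mathcal I$ of intervals, called \emph{bins}, has \emph{depth} $d$ if no index belongs to more than $d$ of them. A \emph{binned metric} on $\mathcal I$ is a statistic
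\begin{equation}\label{binned}
T=\sum_{I\in\mathcal I}\phi_I(X_I)+\sum_{k=1}^n c_kR_k,
\end{equation}
where the $\phi_I$ are arbitrary real functions and the $c_k$ are arbitrary real numbers. The bins need not be nested or of comparable sizes.

A test is \emph{based on} $T_1,\dots,T_q$ if there are intervals $H_1,\dots,H_q$ of the real line such that its decision is a function of the indicators of the events $T_i\in H_i$. A \emph{binned test of depth $d$} is a test based on $q$ binned metrics on one family of depth $d$. Comparing a single metric with a threshold is a case of $q=1$.

Fix $q\ge1$ and $0<\eta\le1/2$. A test \emph{misses} $\Delta$ if there is an $r$ with at most $2q+1$ crossings such that $D(r)\ge\Delta$ and
\begin{equation}\label{miss}
|\PP_r(\text{reject})-\PP_0(\text{reject})|\le\eta.
\end{equation}
Unless stated otherwise, $c$ and the constants implicit in $\gtrsim$ are positive, depend only on $q$ and $\eta$, and may change from one occurrence to the next.

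To \emph{tile} an interval at scale $w\ge1$ is to remove repeatedly its shortest initial segment of mass exceeding $w$. The tiles have masses in $(w,2w]$ and the remainder has mass at most $w$. An interval of mass at most $w$ that meets a tile other than the first or last lies within the union of that tile and its two neighbors.

\subsubsection{Cumulative}

With $C_0=0$ and $C_k=n^{-1}\sum_{j\le k}(R_j-S_j)$, the cumulative metrics of~\cite{agttx} are
\[
\text{ECCE-MAD}=\max_k|C_k|,\qquad
\text{ECCE-R}=\max_kC_k-\min_kC_k=\frac1n\max_I\Big|\sum_{k\in I}(R_k-S_k)\Big|.
\]
They satisfy $\text{ECCE-MAD}\le\text{ECCE-R}\le2\,\text{ECCE-MAD}$.

\subsection{Perfectly calibrated responses}\label{perfect}

Since the $\phi_I$ are arbitrary, no central limit theorem applies to~(\ref{binned}). We use truncation and concentration functions instead. For $\lambda>0$, let $[y]_\lambda$ be the point of $[-1,1]$ nearest to $y/\lambda$. Esseen's inequality (\cite{esseen}; see also \cite[Chapter~III]{petrov}) states that, for independent $Y_j$ with independent copies $Y_j^*$,
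\begin{equation}\label{esseen}
\sup_\tau\PP\Big(\Big|\sum_jY_j-\tau\Big|\le\lambda\Big)\le K_0\Big(\sum_j\E[Y_j-Y_j^*]_\lambda^2\Big)^{-1/2},
\end{equation}
where $K_0$ is an absolute constant. Here and below, $\E[Y]_\lambda^2$ is the expected value of the square. The following lemma is a conditional form of~(\ref{esseen}).

\begin{lemma}\label{spreadlem}
Let $U$ range over disjoint sets of indices, and let $Y_U$ and $Z_U$ be functions of the responses in $U$. Suppose that $T-\sum_UY_U$ is determined by the $Z_U$ and the responses outside these sets. Under $\PP_0$, let $Y_U^*$ be a conditionally independent copy of $Y_U$ given $Z_U$. Then, for an absolute constant $K_1$, all $\tau$, and all $\lambda>0$,
\[
\PP_0(|T-\tau|\le\lambda)\le K_1\Big(\sum_U\E_0[Y_U-Y_U^*]_\lambda^2\Big)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $F=\sum_U\E_0([Y_U-Y_U^*]_\lambda^2\mid Z_U)$ and $K=\E_0F$. The summands are independent and lie in $[0,1]$, so $\Var F\le K$ and $\PP_0(F<K/2)\le\min(1,4/K)\le2/\sqrt K$. Given all the $Z_U$ and the outside responses, the $Y_U$ are independent, and~(\ref{esseen}) bounds the conditional probability by $K_0/\sqrt F$. Take $K_1=2+\sqrt2K_0$.
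\end{proof}

\subsection{Imperfectly calibrated responses}\label{imperfect}

The principal results here are Theorems~\ref{lower} and~\ref{upper}. Theorems~\ref{narrow} and~\ref{wide} isolate the weaknesses of narrow and wide bins.

\subsubsection{Binned: lower bounds}

We begin with the standard two-point bound.

\begin{lemma}\label{twopoint}
Every test, binned or not, misses $\eta\sqrt V$.
\end{lemma}

\begin{proof}
Take $\delta_k=\eta v_k/\sqrt V$. There are no crossings and $D(r)=\eta\sqrt V$. The chi-square divergence of $\PP_r$ from $\PP_0$ is $\prod_k(1+\eta^2v_k/V)-1\le e^{\eta^2}-1\le2\eta^2$. The total variation distance is at most half its square root.
\end{proof}

The next lemma shows that miscalibration which cancels within a set barely changes the law of the count, however large the set.

\begin{lemma}\label{totals}
Let $B_1,\dots,B_m$ be disjoint sets with $\delta(B_j)=0$ for all $j$, and suppose that $|\delta_k|\le av_k$ on them, where $a\le1/2$. Then the laws of $(X_{B_1},\dots,X_{B_m})$ under $\PP_0$ and $\PP_r$ are within $a\sqrt m$ in total variation.
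\end{lemma}

\begin{proof}
Consider one set, with count $X$, and discard the indices with $v_k=0$. For $0\le t\le1$, give $R_k$ the mean $p_k=S_k+t\delta_k$, and let $f_t$ be the probability mass function of $X$. Put
\[
u_k=p_k(1-p_k),\qquad u=\sum_ku_k,\qquad \xi_k=R_k-p_k,\qquad b_k=\delta_k/u_k,\qquad \ell=\sum_kb_k\xi_k.
\]
Then $u_k\ge v_k-|\delta_k|\ge v_k/2$, so $|b_k|\le2a$. Also $\sum_kb_ku_k=0$ and $\partial_t\log f_t(X)=\E(\ell\mid X)$.

For $j\ne k$, checking the four values of $(R_j,R_k)$ gives
\[
p_j(1-p_k)R_k(1-R_j)-p_k(1-p_j)R_j(1-R_k)=u_j\xi_k-u_k\xi_j-(p_j-p_k)\xi_j\xi_k.
\]
Exchanging $R_j$ and $R_k$ preserves $X$. Pairing outcomes by this exchange shows that the left side has conditional mean zero given $X$. Multiplying by $b_k$ and summing over $j\ne k$ yields
\[
u\,\E(\ell\mid X)=\E\Big(\sum_{j<k}(b_k-b_j)(p_j-p_k)\xi_j\xi_k\Bigm|X\Big).
\]
The products $\xi_j\xi_k$ are orthogonal, so the right side has second moment at most
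\[
\sum_{j<k}(b_k-b_j)^2u_ju_k=u\sum_kb_k^2u_k\le4a^2u^2.
\]
Hence $\|\partial_t\sqrt{f_t}\|_2^2=\frac14\E\big(\E(\ell\mid X)^2\big)\le a^2$, and $\|\sqrt{f_1}-\sqrt{f_0}\|_2\le a$. This Hellinger distance bounds total variation, and its square is subadditive over independent components.
\end{proof}

The following lemma is the core of the lower bounds. It places the miscalibration in a group of observations that contributes little of the noise, in a direction with no first-order effect. We read $\delta_k/v_k$ as $0$ when $v_k=0$.

\begin{lemma}\label{hide}
There is $\kappa=\kappa(q,\eta)\in(0,1)$ with the following property. Consider a test based on $T_1,\dots,T_q$, a function $Z$ of the responses, and disjoint sets $U$ of indices, called units, divided into $G\ge1/\kappa$ groups. Suppose that $Y_{i,U}$ is a function of the responses in $U$, that $T_i-\sum_UY_{i,U}$ is a function of $Z$, and that
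\begin{equation}\label{spread}
\PP_0(|T_i-\tau|\le\lambda)\le2^{12}K_1\Big(\sum_U\E_0[Y_{i,U}]_\lambda^2\Big)^{-1/2}
\end{equation}
for all $i$, $\tau$, and $\lambda>0$. Suppose also that each group has a linear map $t\mapsto\delta$ from $\mathbb R^{q+1}$ to vectors supported on its units, such that the following hold whenever $\|t\|_\infty=1$.
\begin{enumerate}
\item[(i)] $|\delta_k|\le v_k/2$ for all $k$.
\item[(ii)] There is a coupling of $R\sim\PP_0$ and $R'\sim\PP_r$ under which they agree outside the group and $Z(R)=Z(R')$ with probability at least $1-\eta/2$.
\item[(iii)] Either the units are singletons, or the group has $m$ units, each satisfying $\sum_{k\in U}\delta_k^2/v_k\le\theta^2$ and $|\delta_k|\le\theta v_k$ for $k\in U$, where $\theta\le1$ and $m\theta^4\le\kappa G$.
\end{enumerate}
Then~(\ref{miss}) holds for some group and some $t$ with $\|t\|_\infty=1$.
\end{lemma}

\begin{proof}
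Put $K=(2^{15}K_1q/\eta)^2$, $\beta=\eta/(240q)$, and $\kappa=\beta^2/(qK)$.

First we choose a scale for each statistic. The sum in~(\ref{spread}) is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. If it takes the value $K$, let $\lambda_i$ be a point where it does. Then $T_i(R)$ lies within $\lambda_i$ of an endpoint of $H_i$ with probability at most $\eta/(4q)$. Otherwise the sum is always below $K$, and we let $\lambda_i>0$ be smaller than every gap between the finitely many values of $T_i$. In both cases, under any coupling,
\begin{equation}\label{boundary}
\PP\big(|T_i(R)-T_i(R')|\le\lambda_i,\text{ and exactly one of the two values is in }H_i\big)\le\eta/(4q).
\end{equation}

Next we choose the group and the direction. Write $\hat Y_{i,U}=[Y_{i,U}]_{\lambda_i}$ and $h_{i,U}=\E_0\hat Y_{i,U}^2$. These numbers sum to at most $qK$, so some group satisfies
\begin{equation}\label{quiet}
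\sum_i\sum_Uh_{i,U}\le qK/G\le\beta^2.
\end{equation}
Here and from now on, $U$ ranges over that group. The likelihood ratio of the responses in $U$ is
\[
L_U=\prod_{k\in U}(1+z_k)=1+\ell_U+\omega_U,\qquad z_k=\frac{\delta_k(R_k-S_k)}{v_k},\qquad\ell_U=\sum_{k\in U}z_k,
\]
which defines $\omega_U$. The $q$ quantities $\sum_U\E_0(\ell_U\hat Y_{i,U})$ are linear in $t\in\mathbb R^{q+1}$. Choose $t$ with $\|t\|_\infty=1$ at which they all vanish.

We claim that, for every $i$,
\begin{equation}\label{moments}
\Big|\sum_U(\E_r\hat Y_{i,U}-\E_0\hat Y_{i,U})\Big|\le\beta,\qquad\sum_U\E_r\hat Y_{i,U}^2\le5\beta.
\end{equation}
For singletons this holds because $\omega_U=0$ and $L_U\le2$. Otherwise let $\chi=\sum_{k\in U}\E_0z_k^2\le\theta^2\le1$. The $z_k$ are independent, centered, and bounded by $\theta$, so
\[
\E_0\omega_U^2\le e^\chi-1-\chi\le\theta^4,\qquad\E_0\ell_U^4\le3\chi^2+\theta^2\chi\le4\theta^4.
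\]
Since $L_U\le2+\ell_U^2+|\omega_U|$ and $|\hat Y_{i,U}|\le1$, the Cauchy--Schwarz inequality gives
\[
|\E_0(\omega_U\hat Y_{i,U})|\le\theta^2\sqrt{h_{i,U}},\qquad\E_r\hat Y_{i,U}^2\le2h_{i,U}+3\theta^2\sqrt{h_{i,U}}.
\]
Now $\theta^2\sum_U\sqrt{h_{i,U}}\le(m\theta^4qK/G)^{1/2}\le\beta$ by~(\ref{quiet}) and~(iii), which proves~(\ref{moments}).

Under either law, the probability that some $|Y_{i,U}|$ exceeds $\lambda_i$ is at most $\sum_U\E\hat Y_{i,U}^2$. By independence and Chebyshev's inequality, the probability that $\sum_U\hat Y_{i,U}$ is more than $1/3$ from its mean is at most nine times that sum. These four events, two for each law, have total probability at most $10(\beta+5\beta)=\eta/(4q)$.

Use the coupling in~(ii). If none of the four events occurs and $Z(R)=Z(R')$, then
\[
|T_i(R)-T_i(R')|\le\lambda_i(2/3+\beta)\le\lambda_i.
\]
By~(\ref{boundary}) and a union bound, the decisions on $R$ and $R'$ differ with probability at most $\eta/2+2q\cdot\eta/(4q)=\eta$.
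\end{proof}

We next apply this lemma to statistics with both local and long-range terms. The two kinds of terms may cancel each other, so the proof conditions on enough counts to freeze the long-range ones.

\begin{lemma}\label{cells}
Let $N\ge1$ and $G\ge1/\kappa$ be integers. Consider $2(q+1)NG$ sets $B$ of indices, called cells, each lying wholly to the left of the next and having mass at least $w\ge1$. Divide them into $G$ groups of $2(q+1)N$ consecutive cells. Suppose that there are pairwise disjoint sets $B^+\supseteq B$, and that each $T_i$ is a sum of terms of these kinds:
\begin{enumerate}
\item[(a)] functions of the responses in a single $B^+$;
\item[(b)] functions of the responses outside the cells;
\item[(c)] functions of the responses outside the cells and of the $G$ total counts of the groups.
\end{enumerate}
Then any test based on $T_1,\dots,T_q$ misses every $\Delta>0$ satisfying
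\begin{equation}\label{conditions}
\Delta^2\le cN^2w,\qquad\Delta^4\le cGN^3w^2,\qquad\Delta\le cw.
\end{equation}
The last condition is unnecessary if there are no terms of kind~(c).
\end{lemma}

\begin{proof}
Split each group into $2(q+1)$ runs of $N$ consecutive cells. For $l=1,\dots,q+1$, pair the cells of run $2l-1$ with those of run $2l$. The unit of a pair $B,B'$ is $U=B^+\cup B'^+$, so a group has $m=(q+1)N$ units. For a given group, set
\[
\delta_k=\pm\,t_l\,\frac{\Delta}{N}\,\frac{v_k}{v(B)}\qquad(k\in B),
\]
with the plus sign for cells $B$ of run $2l-1$ and the minus sign for those of run $2l$. Set $\delta_k=0$ elsewhere. There are at most $2q+1$ crossings. When $\|t\|_\infty=1$, the interval spanned by a run with $|t_l|=1$ shows that $D(r)\ge\Delta$.

Let $Z_U$ consist of the responses in $U$ outside its two cells and, if terms of kind~(c) occur, the count $X_{B\cup B'}$. Let $Z$ consist of all the $Z_U$ and the responses outside the units. Let $Y_{i,U}$ be the sum of the terms of kind~(a) in $T_i$ belonging to $U$, minus a conditional median of that sum given $Z_U$ under $\PP_0$. Then $T_i-\sum_UY_{i,U}$ is a function of $Z$.

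If $Y$ has median zero and $Y^*$ is an independent copy, then $\PP(|Y-Y^*|\ge x)\ge\frac12\PP(|Y|\ge x)$ for all $x>0$. Applying this conditionally gives $\E_0[Y_{i,U}-Y_{i,U}^*]_\lambda^2\ge\frac12\E_0[Y_{i,U}]_\lambda^2$, so Lemma~\ref{spreadlem} yields~(\ref{spread}).

Put $a=\Delta/(Nw)$ and $\theta^2=2\Delta^2/(N^2w)$. Then $|\delta_k|\le av_k$ and $\sum_{k\in U}\delta_k^2/v_k\le\theta^2$. For small $c$, the first two conditions in~(\ref{conditions}) give $a\le\theta\le1/2$ and
\[
m\theta^4=4(q+1)\Delta^4/(N^3w^2)\le\kappa G.
\]
This verifies (i) and (iii) of Lemma~\ref{hide}.

For (ii), let $R$ and $R'$ agree outside the cells of the group. Without terms of kind~(c), this already gives $Z(R)=Z(R')$. Otherwise, couple the vectors of the $m$ pair counts maximally, and draw the responses in the cells from their conditional laws given these counts. Each pair has $\delta(B\cup B')=0$. By Lemma~\ref{totals}, the vectors differ with probability at most $a\sqrt m\le\sqrt{q+1}\,\Delta/w\le\eta/2$. Lemma~\ref{hide} completes the proof.
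\end{proof}

The following theorem quantifies the weakness of narrow bins. Its windows may overlap arbitrarily, and its terms need not be functions of counts.

\begin{theorem}\label{narrow}
Let $J$ be an interval and $1\le w\le v(J)$. Suppose that each $T_i$ is a sum of terms, each depending only on responses outside $J$ or only on responses in an interval of mass at most $w$. Then any test based on $T_1,\dots,T_q$ misses $c\,v(J)^{3/4}w^{-1/4}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{twopoint} we may assume that $v(J)/w$ exceeds any given constant. Tile $J$ at scale $w$ and form disjoint triples of consecutive tiles. Take the middle tiles as cells and the triples as the sets $B^+$. With $G=\lceil1/\kappa\rceil$, there are enough cells for an $N\gtrsim v(J)/w$; discard the rest. Every term is of kind (a) or (b). Finally,
\[
N^2w\gtrsim v(J)^2/w\ge v(J)^{3/2}w^{-1/2},\qquad GN^3w^2\gtrsim v(J)^3/w,
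\]
so Lemma~\ref{cells} applies.
\end{proof}

The next theorem quantifies the weakness of wide bins. Without the linear term in~(\ref{binned}) it would follow directly from Lemma~\ref{totals}.

\begin{theorem}\label{wide}
Let $J$ be an interval with $v(J)\ge1$. If every bin either contains $J$ or is disjoint from it, then any binned test on these bins misses $c\,v(J)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{twopoint} we may assume that $v(J)$ exceeds any given constant. Pass to a subinterval with at least half the mass and, if necessary, interchange success and failure. We may then assume that $0<S_k\le1/2$ on $J$, so that $v_k\le S_k\le2v_k$.

The units will be the singletons of $J$, and $Z$ will consist of $X_J$ and the responses outside $J$. Consider one of the metrics, written as in~(\ref{binned}). Choose $\bar c$ so that $\{k\in J:c_k>\bar c\}$ and $\{k\in J:c_k<\bar c\}$ each have mass at most $v(J)/2$. Put $Y_k=(c_k-\bar c)R_k$. Then $T-\sum_{k\in J}Y_k$ is a function of $Z$.

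To verify~(\ref{spread}), fix $\lambda$ and put $h_k=\E_0[Y_k]_\lambda^2=S_k[c_k-\bar c]_\lambda^2$. Negating $T$ if necessary, assume that $J_+=\{k\in J:c_k>\bar c\}$ carries at least half of $\sum_{k\in J}h_k$. Greedily partition $J_+$ into at most $v(J)/2+1$ sets of mass at most 2. The set $J\setminus J_+$ contains at least $v(J)-1/2$ disjoint sets with masses in $[1/4,1/2]$. As $v(J)\ge3$, we can join each set $B_+$ of the first kind to its own set $B_-$ of the second kind.

A union $B=B_+\cup B_-$ has $\sum_{k\in B}S_k\le5$. Since $1-s\ge4^{-s}$ on $[0,1/2]$, the null probability that $k$ is the only success in $B$ is at least $4^{-5}S_k$. Let $L_B=\sum_{k\in B}c_kR_k$, and obtain $L_B^*$ by redrawing the responses in $B$ given $X_B$. Consider the outcomes in which the only success is some $k\in B_+$ in the first draw and some $j\in B_-$ in the second. Since $c_j\le\bar c<c_k$, they give
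\[
\E_0[L_B-L_B^*]_\lambda^2\ge4^{-10}\sum_{k\in B_+}\sum_{j\in B_-}S_kS_j[c_k-c_j]_\lambda^2\ge4^{-11}\sum_{k\in B_+}h_k.
\]
The sum over $B$ is at least $2^{-23}\sum_{k\in J}h_k$. Lemma~\ref{spreadlem}, applied to the $L_B$ with $Z_B=X_B$, proves~(\ref{spread}).

Now let $G=\lceil1/\kappa\rceil$, $w=v(J)/(4(q+1)G)$, and $\Delta=\eta w/2$; we may assume $w\ge1$. Split $J$ into $G$ consecutive groups, each made of $2(q+1)$ consecutive intervals of mass at least $w$. In a given group, put $\delta_k=\pm t_l\Delta v_k/v(I)$ on its intervals $I$ numbered $2l-1$ and $2l$, with opposite signs. Put $\delta_k=0$ elsewhere.

For $\|t\|_\infty=1$ there are at most $2q+1$ crossings, $D(r)\ge\Delta$, and $|\delta_k|\le\eta v_k/2$. Since $\delta$ sums to zero over the group, Lemma~\ref{totals} lets us couple the group's counts to agree with probability at least $1-\eta/2$. Thus Lemma~\ref{hide} applies.
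\end{proof}

We can now treat every family of bins. The rest of the analysis of binned metrics uses the notation
\begin{equation}\label{scales}
e_j=2^{j+1}-2,\qquad g=V^{1/(2e_d+1)},\qquad\rho=V^{\gamma_d}=\sqrt{gV}=V/g^{e_d}.
\end{equation}
Note that $e_0=0$, $e_{j+1}=2e_j+2$, and $1\le\rho\le V$.

\begin{theorem}\label{lower}
Every binned test of depth $d\ge1$ misses $c\,V^{\gamma_d}$, where $c>0$ depends only on $q$ and $\eta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{twopoint} we may assume that $g$ exceeds any given constant. Put $W_j=2^{7j}V/g^{e_j}$ for $0\le j\le d$. Then $W_0=V$, $W_j\ge2^{7j}\rho$, and, for $j<d$,
\begin{equation}\label{W}
\frac{W_j}{W_{j+1}}=2^{-7}g^{2^{j+1}}\ge2^{-9}g^2\,4^{j+1},\qquad\frac{W_j^2}{W_{j+1}}=2^{7(j-1)}g^2V.
\end{equation}
In particular, the $W_j$ decrease.

Let $x_j=V^{-1}\sum_{I:\,v(I)>W_j}v(I)$, which is the average depth used by the bins of mass exceeding $W_j$. Then $0=x_0\le\dots\le x_d\le d$. Fix the largest $j\in\{0,\dots,d\}$ such that
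\begin{equation}\label{choice}
x_j\ge j-1+2^{-j};
\end{equation}
the inequality holds for $j=0$. Call a bin \emph{long} if its mass exceeds $W_j$. There are at most $x_jV/W_j$ long bins.

\medskip\noindent\emph{The case $j=d$.}
Let $\Omega$ be the set of indices lying in $d$ long bins. Since $x_dV\le(d-1)V+v(\Omega)$, we have $v(\Omega)\ge2^{-d}V$. The ends of the long bins cut the indices into at most $2dV/W_d+1\le3dV/W_d$ intervals, and $\Omega$ is a union of some of them. One such interval $J\subseteq\Omega$ therefore has
\[
v(J)\ge2^{-d}W_d/(3d)\ge\rho.
\]
It is contained in $d$ bins, so no other bin meets it. Theorem~\ref{wide} finishes this case.

\medskip\noindent\emph{The case $j<d$.}
Write $W=W_{j+1}$ and $p=2^{-j-1}$. Call a bin \emph{short} if its mass is at most $W$, and \emph{medium} if it is neither short nor long. The failure of~(\ref{choice}) at $j+1$ gives
\[
x_j\le x_{j+1}<j+1,\qquad x_{j+1}-x_j<1-p.
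\]
Hence the \emph{free} indices, meaning those in no medium bin, have mass at least $pV$.

Tile all the indices at scale $W$. Call a tile \emph{rich} if it is neither first nor last and its free part has mass at least $w=pW/4$. There are at most $V/W$ tiles, so the free mass outside rich tiles is at most $pV/4+5W$. By~(\ref{W}) this is at most $pV/2$ for large $g$. There are thus at least $pV/(4W)$ rich tiles, and at least $pV/(12W)$ of them have positions in one residue class modulo 3. Take the free parts of these tiles as cells. For each, let $B^+$ be the union of its tile and the two neighbors. These sets are disjoint.

Put
\[
G=\Big\lceil\frac{V}{\kappa pW_j}\Big\rceil,\qquad N=\Big\lfloor\frac{pV}{48(q+1)GW}\Big\rfloor.
\]
By~(\ref{W}), $p^2W_j/W\ge2^{-9}g^2$. So for large $g$ we have $N\ge1$ and $N\gtrsim p^2W_j/W$. Form $2G$ groups of $2(q+1)N$ consecutive cells. A long bin is an interval, so there are at most two groups that it meets without containing. At most $2(j+1)V/W_j\le G$ groups are affected in this way. Keep $G$ unaffected groups and discard all other cells.

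A long bin now contains or avoids each group, so its term is of kind~(c). A medium bin avoids all cells, so its term is of kind~(b). A short bin either avoids all cells or lies in one $B^+$, so its term is of kind (a) or (b), as is each $c_kR_k$. Finally,~(\ref{W}) gives $W_j^2/W=2^{-14}p^{-7}g^2V$, whence
\[
N^2w\gtrsim p^5\,\frac{W_j^2}{W}\gtrsim g^2V\ge\rho^2,\qquad
GN^3w^2\gtrsim p^7\,V\,\frac{W_j^2}{W}\gtrsim g^2V^2=\rho^4,
\]
while $w\ge p^{-6}\rho/4\ge\rho$. Lemma~\ref{cells} applies with $\Delta=c\rho$. None of the constants depends on $j$ or $d$.
\end{proof}

\subsubsection{Binned: a matching upper bound}

A weighted sum of squared differences over $d$ nested binnings attains the bound of Theorem~\ref{lower}.

\begin{theorem}\label{upper}
For $0<\alpha<1$ and $M\ge2$ there is $C=C(\alpha,M)$ with the following property. For every $d\ge1$, there is a binned metric $T$ of depth $d$ and a threshold which $T$ exceeds with probability at most $\alpha$ under $\PP_0$, and with probability at least $1-\alpha$ under every $r$ with at most $M$ crossings and $A(r)\ge CV^{\gamma_d}$.
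\end{theorem}

\begin{proof}
Let $s$ be the least $j\ge1$ with $16^jg^{e_j}\ge g^{e_d}$, so that $s\le d$. Put $w_j=V/(16^jg^{e_j})$ for $0\le j<s$, and $w_s=\rho$. Then $V=w_0\ge\dots\ge w_s\ge1$ and
\begin{equation}\label{ratio}
w_{j-1}/\sqrt{w_j}\le16\cdot4^{-j}g\sqrt V\qquad(1\le j\le s).
\end{equation}
Let $\mathcal P_0$ partition the indices according to whether $S_k\le1/2$. Obtain $\mathcal P_j$ by splitting each member of $\mathcal P_{j-1}$ greedily into intervals of mass at most $w_j$. All pieces of a member but the last have mass above $w_j-1/4\ge w_j/2$, so it has at most $3w_{j-1}/w_j$ pieces. Define
\[
Q_j=\frac1{\sqrt{Vw_j}}\sum_{I\in\mathcal P_j}\bigg(\Big(\sum_{k\in I}(R_k-S_k)\Big)^2-v(I)\bigg),\qquad T=\sum_{j=1}^s2^{-j}Q_j.
\]
This metric has depth $d$. Its signal is $y=\sum_{j=1}^s2^{-j}y_j$, where $y_j=(Vw_j)^{-1/2}\sum_{I\in\mathcal P_j}\delta(I)^2$. Below, $C$ depends only on $M$ until the last paragraph.

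We first bound $A(r)$ in terms of $y$. We have $\delta_k\ge-2v_k$ when $S_k\le1/2$, and $\delta_k\le2v_k$ when $S_k>1/2$. Hence every bin satisfies
\begin{equation}\label{within}
\sum_{k\in I}|\delta_k|\le|\delta(I)|+4v(I).
\end{equation}
Let $A_0=0$ and $A_j=\sum_{I\in\mathcal P_j}|\delta(I)|$ for $j\ge1$. In each partition, $\delta$ takes both signs on at most $M$ members. Thus $A(r)\le A_s+4M\rho$. Likewise, $A_j-A_{j-1}$ is at most the sum of $|\delta(I)|$ over the pieces of at most $M$ members of $\mathcal P_{j-1}$; for $j=1$ this holds because $\mathcal P_0$ has at most two members. By Cauchy--Schwarz and~(\ref{ratio}),
\[
A_j-A_{j-1}\le\Big(3M\,\frac{w_{j-1}}{w_j}\sqrt{Vw_j}\;y_j\Big)^{1/2}\le\sqrt{48M}\,\rho\,2^{-j}\sqrt{y_j}.
\]
Summing and using $\sum_j2^{-j}\sqrt{y_j}\le\sqrt y$ gives
\begin{equation}\label{signal}
A(r)\le C\rho\,(1+\sqrt y).
\end{equation}

We next show that $T$ is close to $y$. Let $u_I=\Var_rX_I$. Since $|u_I-v(I)|\le\sum_{k\in I}|\delta_k|$ and $\sqrt{Vw_j}\ge\rho$, we have
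\[
|\E_rQ_j-y_j|\le A(r)/\rho.
\]
The fourth central moment of $X_I$ is at most $3u_I^2+u_I$. So the summand of $Q_j$ for $I$, before normalization, has variance at most $8\delta(I)^2u_I+4u_I^2+2u_I$. By~(\ref{within}), $u_I\le5v(I)+|\delta(I)|$. With $\Lambda=\sqrt{Vw_j}\,y_j$, sums over $\mathcal P_j$ therefore satisfy
\[
\sum_I\delta(I)^2u_I\le5w_j\Lambda+\Lambda^{3/2},\qquad\sum_Iu_I^2\le50Vw_j+2\Lambda,\qquad\sum_Iu_I\le V+A(r).
\]
Dividing by $Vw_j$ and using~(\ref{signal}) gives $\Var_rQ_j\le C(1+y_j^{3/2}+\sqrt y)$. Minkowski's inequality and $\sum_j2^{-j}y_j^{3/4}\le y^{3/4}$ now yield
\[
\big(\E_r(T-y)^2\big)^{1/2}\le C'(1+y^{3/4}),
\]
where $C'$ depends only on $M$.

Under perfect calibration $y=0$, so the threshold $C'/\sqrt\alpha$ has level $\alpha$. By Chebyshev's inequality, $T$ exceeds it with probability at least $1-\alpha$ once $y$ exceeds a constant depending on $\alpha$ and $M$. By~(\ref{signal}), this holds whenever $A(r)/\rho$ is large enough.
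\end{proof}

\subsubsection{Cumulative}

The following finite-sample form of Corollary~7 and Theorem~11 of~\cite{agttx} needs no condition on $r$.

\begin{theorem}\label{cum}
For every $r$,
\[
\E_r(n\cdot\text{\rm ECCE-R})\ge D(r),\qquad\E_r\big|n\cdot\text{\rm ECCE-R}-D(r)\big|\le4\sqrt{V+2D(r)}.
\]
For either ECCE, rejecting when it exceeds $4\sqrt V/(\alpha n)$ has level $\alpha$. This test has power at least $1-\alpha$ whenever $D(r)\ge C\sqrt V$, where $C$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
The first inequality is Jensen's. Since $1-2s=\int_0^1(\mathbf 1_{s\le t}-\mathbf 1_{s>t})\,dt$,
\[
\sum_k\Var_rR_k=V+\sum_k(1-2S_k)\delta_k-\sum_k\delta_k^2\le V+2D(r).
\]
Also $|n\cdot\text{ECCE-R}-D(r)|\le2\max_k|\sum_{j\le k}(R_j-r(S_j))|$, so Doob's $L^2$ inequality gives the second bound. Markov's inequality then gives the level. Either test accepts only if $n\cdot\text{ECCE-R}\le8\sqrt V/\alpha$. When $D(r)\ge16\sqrt V/\alpha$, this has probability at most $8\sqrt{V+2D(r)}/D(r)$. Since $V\ge1$, that is at most $\alpha$ once $D(r)/\sqrt V$ is large enough.
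\end{proof}

\subsection{Consequences}\label{consequences}

Fix $0<\alpha\le1/4$, $q\ge1$, and $M\ge2q+1$. The \emph{detection radius} of a test is the infimum of those $\Delta$ for which it has power at least $1-\alpha$ against every $r$ with at most $M$ crossings and $A(r)\ge\Delta$. Among tests of level $\alpha$, let $\Delta_{\rm all}$ be the least radius of any test. Let $\Delta_{\rm cum}$ be the least radius obtained by thresholding either chosen ECCE, and let $\Delta_d$ be the least radius of a binned test of depth $d$. The following is our main result.

\begin{theorem}\label{main}
For every $n$, all scores with $V\ge1$, and every $d\ge1$,
\[
\Delta_{\rm all}\asymp\Delta_{\rm cum}\asymp V^{1/2},\qquad\Delta_d\asymp V^{1/2+1/(2^{d+3}-6)},
\]
where $\asymp$ denotes equality up to factors depending only on $\alpha$, $q$, and $M$.
\end{theorem}

\begin{proof}
Take $\eta=1/4$. A test of level $\alpha$ that misses $\Delta$ has power at most $1/2<1-\alpha$ against some $r$ with at most $M$ crossings and $A(r)\ge D(r)\ge\Delta$. Lemma~\ref{twopoint} and Theorem~\ref{lower} thus give the lower bounds. Theorems~\ref{upper} and~\ref{cum} give the upper bounds, since $D(r)\ge A(r)/(M+1)$.
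\end{proof}

Solving $n\varepsilon\asymp\Delta_d$ for $n$ gives the first statement below. The second follows because the constants in Theorem~\ref{main} do not depend on $d$.

\begin{corollary}\label{samples}
If $V/n$ is bounded away from zero, then the sample size needed to detect $A(r)/n\ge\varepsilon$ as $\varepsilon\to0$ has order $\varepsilon^{-2}$ for the ECCEs, and order
\[
\varepsilon^{-2-1/(2^{d+1}-2)}
\]
for the best binned test of depth $d$. Along any sequence of scores and depths with $V\to\infty$, the ratio $\Delta_d/\Delta_{\rm cum}$ stays bounded if and only if $d\ge\log_2\log V-O(1)$.
\end{corollary}

\section{Results and discussion}\label{results}

\subsection{Familiar metrics}

Depth 1 includes the ECE$^1$ and ECE$^2$ of~\cite{agttx}, with bins of equal width, bins of equal count, or any other bins chosen from the scores. It also includes binned chi-square and likelihood-ratio statistics. The debiased ECE of~\cite{tcal} subtracts multiples of $(R_k-S_k)^2$, which are affine in $R_k$, so it has depth 1 too. So does the test that rejects when some bin deviates too much, since we may let $T$ count such bins.

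Theorem~\ref{narrow} sharpens the comparison in the regime studied in~\cite{agttx}. If the bins have bounded size on a range of scores with mass of order $n$, then it applies with bounded $w$. Whatever threshold or correction for bias is used, the test then misses an average miscalibration of order $n^{-1/4}$. The same holds for the rank-based metric $n^{-1}\sum_k(R_k-S_k)(R_{k+1}-S_{k+1})$ of~\cite{cb}.

That theorem also covers integrals of functions of kernel-smoothed residuals. If every window of the kernel has mass at most $w\in[1,V]$, the radius is at least a constant times $(V/w)^{1/4}\Delta_{\rm cum}$. The table summarizes the sample sizes when $V$ has order $n$.

\begin{center}
\begin{tabular}{ll}
\hline
Metric & Order of the sample size\\
\hline
Bins of bounded size; the rank-based metric & at least $\varepsilon^{-4}$\\
Best metric of depth 1 & $\varepsilon^{-5/2}$\\
Best metric of depth 2 & $\varepsilon^{-13/6}$\\
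Best metric of depth 3 & $\varepsilon^{-29/14}$\\
Best metric of depth $\lceil\log_2\log(1/\varepsilon)\rceil$ & $\varepsilon^{-2}$\\
ECCE-MAD or ECCE-R & $\varepsilon^{-2}$\\
\hline
\end{tabular}
\end{center}

\subsection{Scope}

The comparison concerns guaranteed power. The alternative that a test misses depends on the test and on the scores, and has few crossings but no uniform smoothness. Some dependence on $n$ is unavoidable, since the test of Theorem~\ref{upper} eventually detects any curve with boundedly many crossings and $A(r)/n$ bounded away from zero. Against a particular alternative, a binned metric can still be more powerful than an ECCE.

The bins and functions in~(\ref{binned}) must be deterministic given the scores. Some such restriction is necessary, because one bin chosen after seeing the responses reproduces the ECCE-R. We make no claim about randomized tests.

Finally, Theorems~\ref{lower} and~\ref{cum} separate the two kinds of metrics even without a bound on crossings, if miscalibration is measured by $D(r)$. The matching upper bound for binned metrics does use that bound, and without it their cost may be larger.

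\section{Conclusion}\label{conclusion}

The advantage of cumulative metrics observed in~\cite{agttx} persists under every choice of bins and every additive way of scoring them. For any predicted probabilities, the best metric of depth $d$ loses a factor of order $V^{1/(2^{d+3}-6)}$ in the miscalibration that it is sure to detect. Each additional binning roughly halves this exponent, and removing the loss takes $\log_2\log V+O(1)$ binnings. The cumulative metrics attain the optimal order with no bins to choose.

\end{document}
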